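\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\hS}{\widehat{\mathcal{S}}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\hq}{\widehat{q}}
\newcommand{\hx}{\widehat{x}}
\newcommand{\hpi}{\widehat{\pi}}
\newcommand{\sink}{s_{\mathrm{sink}}}
\newcommand{\alg}{\texttt{H-MARFE}}

\title{A Short Proof of the Horizon Threshold\\ in Multi-Agent Reward-Free Exploration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit reward-free exploration of a tabular MDP by many agents that act in parallel over a few learning phases. Barnea, Levy and Mansour showed that their algorithm \alg{}, run for $H$ phases with $\tilde O(S^6H^6A/\epsilon^2)$ agents, learns a model in which planning is $\epsilon$-optimal for every reward function. Their proof passes through two auxiliary dynamics.

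We give a short, self-contained proof that compares the learned dynamics with the true ones directly. It consists of one binomial tail bound and one induction, both applied to square roots of probabilities. With the algorithm and its threshold unchanged, the proof shows that $\tilde O(S^3H^4A/\epsilon^2+S^4H^4A/\epsilon)$ agents suffice. We also give a short proof of the accompanying lower bound for fewer than $H$ phases.
\end{abstract}

\section{Introduction}

Data about an environment is often gathered by many agents at once, and before anyone knows which task it will serve. \emph{Cooperative multi-agent reward-free exploration}, introduced by Barnea, Levy and Mansour~\cite{BLM}, models this situation. The environment is a Markov decision process (MDP) with $S$ states, $A$ actions and horizon $H$. In each of $\rho$ \emph{learning phases}, $m$ agents play one episode each and see no rewards. The learner then outputs a model of the dynamics, which must support near-optimal planning for any reward function.

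The two costs are the \emph{parallel time} $\rho$ and the \emph{agent complexity} $m$. The main theorem of~\cite{BLM} states that $\rho=H$ phases and $\tilde O(S^6H^6A/\epsilon^2)$ agents suffice for accuracy $\epsilon$. It is accompanied by a lower bound on $m$ that is exponential in $H/\rho$.

The algorithm behind the theorem, \alg{}, learns one timestep per phase and discards the states that appear hard to reach. Its analysis in~\cite{BLM} places two auxiliary dynamics between the true dynamics $P$ and the estimate $\hP$. One truncates $P$ by estimated reachability, and the other by a recursively defined true reachability. Separate inductions then bound the occupancy error, establish the good event, and show that one truncation contains the other.

\textbf{Our contributions.}
\begin{itemize}
\item \textbf{Upper bound.} We prove the main theorem of~\cite{BLM} with no auxiliary dynamics, no comparison of reachable sets and no concentration for random sample sizes. The good event is a single union bound (Lemma~\ref{lem:good}), and the rest is a single deterministic induction (Lemma~\ref{lem:key}). The proof also lowers the $\epsilon^{-2}$ term of the agent complexity by a factor of $S^3H^2$, up to logarithms.
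\item \textbf{Lower bound.} For completeness, we prove the other side of the threshold by a short coupling. It gives $m\ge A^{\lceil (H-1)/\rho\rceil}/(10\rho)$, whether or not $\rho$ divides $H-1$.
\end{itemize}

The upper bound rests on two observations. First, discarding states can only \emph{lower} an estimated probability, whereas agents fail to arrive only when a probability is \emph{over}estimated. Truncation is therefore free in the part of the argument that controls exploration. Second, on the square-root scale a binomial count has the same error bound whatever its mean, and errors pass through a timestep by the Euclidean triangle inequality.

\subsection{Related Work}

\textbf{Reward-free.}
Jin et al.~\cite{Jin} formalized the reward-free problem, and Kaufmann et al.~\cite{Kaufmann} and M\'enard et al.~\cite{Menard} brought its sequential sample complexity down to $\tilde O(S^2H^3A/\epsilon^2)$. Our telescoping over timesteps is the usual proof of the simulation lemma, which goes back to Kearns and Singh~\cite{KS}. As in~\cite{Kaufmann,Menard,BLM}, we weight the errors by the estimated occupancies.

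\textbf{Cooperative and multi-batch RL.}
The closest work is~\cite{BLM}. The algorithm, the hard instance, and the idea that the accuracy at a state should scale with its reachability are taken from there, but we use none of its lemmas. Layer-by-layer exploration in $H$ batches appears earlier in Qiao et al.~\cite{Qiao} and Zhang et al.~\cite{Zhang}, whose analyses compare the estimate with an absorbing or clipped version of the true MDP. Li et al.~\cite{Li} combine layerwise occupancy estimation with an optimized exploration policy and a pessimistic planner. For small $\epsilon$ they need only $\tilde O(S^2H^3A/\epsilon^2)$ episodes in total. Our quantitative gain is thus a statement about \alg{}, and not a new best rate for the problem.

\textbf{Square-root comparisons.}
The closest in technique are Qian, Hu and Simchi-Levi~\cite{Qian} and its sequel~\cite{Hu}. For different, oracle-based algorithms, they use Hellinger error bounds to show layer by layer that a truncated estimated occupancy is at most a multiple of its true counterpart. Our inequality~\eqref{eq:cover} is of this kind. Hellinger distance is also used to compare reach probabilities in~\cite{MZhang}. Square-root tail bounds for the binomial distribution are due to Okamoto~\cite{Okamoto}; Appendix~\ref{app} proves the version we need.

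\textbf{Additional related work} gives lower bounds of order $H$, up to logarithms, on the number of batches~\cite{Huang,Zhang}. Revealing a hidden instance one block per round, as we do in Section~\ref{sec:lower}, is a standard device in lower bounds for parallel algorithms (see, e.g.,~\cite{Nemirovski}).

\section{Preliminaries}

\textbf{Markov Decision Process.}
The state set $\calS$ has size $S$, the action set $\calA$ has size $A$, and every episode starts at $s_0$. At timestep $h\in\{0,\dots,H-1\}$, playing $a$ in $s$ leads to $s'$ with unknown probability $P_h(s'\mid s,a)$. A reward function assigns a mean reward $r_h(s,a)\in[0,1]$ to each such choice.

\textbf{Policies and values.}
Policies are Markovian and may be stochastic; $\pi_h(a\mid s)$ is the probability of playing $a$ in $s$ at timestep $h$. We write $V^\pi_{P,r}$ for the expected total reward of $\pi$, and $V^\star_{P,r}=\max_\pi V^\pi_{P,r}$. Estimated dynamics $\hP$ may use an extra absorbing state $\sink\notin\calS$, which earns no reward. Sums over states never include $\sink$.

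\textbf{Occupancy measures.}
Let $q_h(s\mid\pi)$ and $\hq_h(s\mid\pi)$ be the probabilities that $\pi$ is in $s$ at timestep $h$ under $P$ and under $\hP$, respectively. Note that $\hq_h$ depends only on $\hP_0,\dots,\hP_{h-1}$. We have
\begin{equation}\label{eq:value}
V^\pi_{P,r}=\sum_{h=0}^{H-1}\sum_{s}q_h(s\mid\pi)f_h(s),
\qquad f_h(s):=\sum_a\pi_h(a\mid s)\,r_h(s,a)\in[0,1],
\end{equation}
and the same formula with $\hq_h$ gives $V^\pi_{\hP,r}$.

\textbf{Cooperative reward-free exploration.}
In each of $\rho$ phases, the learner uses the data from earlier phases to assign policies to $m\ge1$ agents. The agents run independent episodes and report their trajectories. Finally the learner outputs $\hP$, and for a reward function $r$ it plays a policy $\hpi_r\in\argmax_\pi V^\pi_{\hP,r}$.

\section{Upper Bound}

Algorithm~\ref{alg} restates \alg{}. Phase $h$ computes the estimated reachability $w_h(s)$ of every state by dynamic programming in the model built so far. It then sends agents toward the \emph{active} states, which are those with $w_h(s)\ge\beta$. We write $N_h(s,a,s')$ for the number of agents in phase $h$ whose transition at timestep $h$ is $(s,a,s')$, and $N_h(s,a)=\sum_{s'}N_h(s,a,s')$. If $s$ is active and $N_h(s,a)=0$, then $\hP_h(\cdot\mid s,a)$ may be any distribution. If no state is active, no agents are sent.

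\begin{algorithm}[ht]
\caption{\alg{} (Barnea, Levy and Mansour~\cite{BLM})}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} number of agents $m$, threshold $\beta>0$.
\For{phase $h=0,\dots,H-1$}
\State For each $s\in\calS$, find $\hpi^{h,s}\in\argmax_\pi\hq_h(s\mid\pi)$ and set $w_h(s)=\hq_h(s\mid\hpi^{h,s})$.
\State Set $\hS_h=\{s\in\calS: w_h(s)\ge\beta\}$.
\For{each agent, independently}
\State Draw $(s,a)$ uniformly from $\hS_h\times\calA$.
\State Follow $\hpi^{h,s}$, but play $a$ if in $s$ at timestep $h$.
\EndFor
\State For $s\in\hS_h$, set $\hP_h(s'\mid s,a)=N_h(s,a,s')/N_h(s,a)$.
\State For $s\notin\hS_h$, set $\hP_h(\sink\mid s,a)=1$.
\EndFor
\State Return $\hP$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\epsilon>0$, $\delta\in(0,1)$ and $L=\log(4S^2AH/\delta)$. Suppose that \alg{} uses the threshold $\beta=\epsilon/(2H^2S)$ and
\[
m\;\ge\;256\,S^3H^4AL\,\max\Bigl\{\frac1{\epsilon^2},\frac S\epsilon\Bigr\}
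\]
agents. With probability at least $1-\delta$, all reward functions $r$ and policies $\pi$ simultaneously satisfy
\[
\bigl|V^\pi_{P,r}-V^\pi_{\hP,r}\bigr|\le\epsilon/2
\qquad\text{and}\qquad
V^\star_{P,r}-V^{\hpi_r}_{P,r}\le\epsilon .
\]
\end{theorem}

\paragraph{Discussion.}
For $\epsilon<1$ the maximum is at most $S/\epsilon^2$. Since $L\le\log(SHA/\delta)+2S$, it then suffices that
\[
m\ge 256\,S^4H^4A\bigl(\log(SHA/\delta)+2S\bigr)/\epsilon^2 .
\]
Theorem~3.1 of~\cite{BLM} uses the same algorithm and the same $\beta$ with $O\bigl(S^5H^6A(\log(SHA/\delta)+S)/\epsilon^2\bigr)$ agents, so it follows in full. The explicit constant $144$ in the appendix of~\cite{BLM} is covered too: $144SH^2\ge256$ for $H\ge2$, and for $H=1$ values do not depend on the dynamics. That paper also asks whether its powers of $S$ and $H$ come from parallelism or from the analysis. Theorem~\ref{thm:main} shows that at least some of them come from the analysis.

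\subsection{Analysis}

This section contains the whole proof, apart from the short derivation of a binomial tail bound (Lemma~\ref{lem:binom}). Set $\eta=4\sqrt{S^3AL/m}$. The assumption on $m$ says that $16H^4\eta^2\le\min\{\epsilon^2,\epsilon/S\}$, so
\begin{equation}\label{eq:eta}
H^2\eta\le\epsilon/4
\qquad\text{and}\qquad
H\eta\le\sqrt\beta/2 .
\end{equation}
Let $p_h(s)=q_h(s\mid\hpi^{h,s})$ be the true probability that the policy aimed at $s$ arrives there.

\paragraph{The good event.}
We bound each error in terms of $p_h(s)$, however small that may be. The bound for one phase therefore does not require the earlier phases to have succeeded.

\begin{lemma}\label{lem:good}
With probability at least $1-\delta$, for all $h$ and all $(s,a,s')\in\hS_h\times\calA\times\calS$,
\begin{equation}\label{eq:good}
p_h(s)\Bigl(\sqrt{\hP_h(s'\mid s,a)}-\sqrt{P_h(s'\mid s,a)}\Bigr)^2\le\frac{\eta^2}{4S^2}.
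\end{equation}
\end{lemma}

\begin{proof}
Condition on the phases before $h$. The $m$ trajectories of phase $h$ are then i.i.d. For $s\in\hS_h$, let $\mu=\mu_h(s,a)$ be the probability that a given agent is in $s$ and plays $a$ at timestep $h$. The agent draws the target $(s,a)$ with probability at least $1/(SA)$, so $\mu\ge p_h(s)/(SA)$.

Abbreviate $\theta=P_h(s'\mid s,a)$, $\widehat\theta=\hP_h(s'\mid s,a)$ and $N=N_h(s,a)$. Then $N_h(s,a,s')=N\widehat\theta$, also when $N=0$. The counts $N$ and $N\widehat\theta$ are binomial with means $m\mu$ and $m\mu\theta$. By Lemma~\ref{lem:binom}, each of the inequalities
\[
\bigl|\sqrt N-\sqrt{m\mu}\bigr|\le\sqrt L,
\qquad
\Bigl|\sqrt{N\widehat\theta}-\sqrt{m\mu\theta}\Bigr|\le\sqrt L
\]
fails with probability at most $2e^{-L}$. Each phase has at most $2S^2A$ such inequalities, so with probability at least $1-4S^2AHe^{-L}=1-\delta$ they hold in every phase. In that case, since $\widehat\theta\le1$,
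\[
\sqrt{m\mu}\,\Bigl|\sqrt{\widehat\theta}-\sqrt\theta\Bigr|
\le\bigl|\sqrt{m\mu}-\sqrt N\bigr|\sqrt{\widehat\theta}
+\Bigl|\sqrt{N\widehat\theta}-\sqrt{m\mu\theta}\Bigr|
\le2\sqrt L .
\]
Squaring and using $p_h(s)\le SA\mu$ bounds the left side of~\eqref{eq:good} by $4SAL/m=\eta^2/(4S^2)$.
\end{proof}

\paragraph{Key step: comparing $\hP$ with $P$.}
From here on the argument is deterministic. The first inequality below is one-sided and has no truncation term, which is what lets the induction close. The second one will bound the values.

\begin{lemma}\label{lem:key}
Assume the event of Lemma~\ref{lem:good}. For every timestep $h$, policy $\pi$ and function $f:\calS\to[0,1]$, the numbers $x=\sum_sq_h(s\mid\pi)f(s)$ and $\hx=\sum_s\hq_h(s\mid\pi)f(s)$ satisfy
\[
\sqrt{\hx}\le\sqrt x+h\eta
\qquad\text{and}\qquad
|\hx-x|\le h(2\eta+S\beta).
\]
\end{lemma}

\begin{proof}
We use induction on $h$. For $h=0$ we have $\hx=x=f(s_0)$. Let $h\ge1$, and assume the lemma at all timesteps $k<h$.

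\emph{Active states are reached.} Let $k<h$ and $s\in\hS_k$. Apply the first inequality at timestep $k$ to the policy $\hpi^{k,s}$ and the indicator of $s$. By~\eqref{eq:eta} and $\beta\le w_k(s)$,
\[
\sqrt{w_k(s)}\le\sqrt{p_k(s)}+H\eta\le\sqrt{p_k(s)}+\tfrac12\sqrt{w_k(s)} .
\]
Hence, for every policy $\pi$,
\begin{equation}\label{eq:cover}
\hq_k(s\mid\pi)\le w_k(s)\le4p_k(s).
\end{equation}

\emph{One timestep at a time.} Fix $\pi$ and $f$. Let $v_k(s)\in[0,1]$ be the expectation of $f(s_h)$ under $P$ and $\pi$, starting from $s$ at timestep $k$. That is, $v_h=f$ and $v_k(s)=\sum_{a,s'}\pi_k(a\mid s)P_k(s'\mid s,a)v_{k+1}(s')$. The numbers
\[
x_k:=\sum_{s\in\calS}\hq_k(s\mid\pi)\,v_k(s)\in[0,1]
\]
run from $x_0=x$ to $x_h=\hx$. Fix $k<h$, and let $y_k$ be the same sum restricted to $s\in\hS_k$. An inactive state has $\hq_k(s\mid\pi)\le w_k(s)<\beta$, so
\begin{equation}\label{eq:trunc}
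0\le x_k-y_k\le S\beta .
\end{equation}

On $T=\hS_k\times\calA\times\calS$, define the weights $c(s,a,s')=\hq_k(s\mid\pi)\,\pi_k(a\mid s)\,v_{k+1}(s')$. Since $\hP_k$ sends inactive states to $\sink$, and by the recursion for $v_k$,
\[
x_{k+1}=\sum_T c(s,a,s')\,\hP_k(s'\mid s,a),
\qquad
y_k=\sum_T c(s,a,s')\,P_k(s'\mid s,a).
\]
Thus $\sqrt{x_{k+1}}$ and $\sqrt{y_k}$ are the Euclidean norms of the vectors $(c\hP_k)^{1/2}$ and $(cP_k)^{1/2}$ in $\mathbb R^T$, formed entrywise. By~\eqref{eq:cover} we have $c(s,a,s')\le4p_k(s)\pi_k(a\mid s)$. The triangle inequality and~\eqref{eq:good} now give
\begin{equation}\label{eq:step}
\bigl(\sqrt{x_{k+1}}-\sqrt{y_k}\bigr)^2
\le\sum_T c\,\Bigl(\sqrt{\hP_k}-\sqrt{P_k}\Bigr)^2
\le\sum_T\pi_k(a\mid s)\frac{\eta^2}{S^2}
\le\eta^2 .
\end{equation}

As $y_k\le x_k$, this yields $\sqrt{x_{k+1}}\le\sqrt{x_k}+\eta$. As $\sqrt{x_{k+1}}+\sqrt{y_k}\le2$, it also yields $|x_{k+1}-y_k|\le2\eta$, and so $|x_{k+1}-x_k|\le2\eta+S\beta$ by~\eqref{eq:trunc}. Summing over $k<h$ proves both inequalities.
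\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume the event of Lemma~\ref{lem:good}, and apply Lemma~\ref{lem:key} to each $f_h$ in~\eqref{eq:value}. By~\eqref{eq:eta} and the choice of $\beta$, for all $\pi$ and $r$,
\[
\bigl|V^\pi_{P,r}-V^\pi_{\hP,r}\bigr|
\le\sum_{h=0}^{H-1}h(2\eta+S\beta)
\le H^2\eta+\frac{H^2S\beta}2
\le\frac\epsilon2 .
\]
If $\pi^\star$ is optimal for $(P,r)$, then
$V^\star_{P,r}\le V^{\pi^\star}_{\hP,r}+\epsilon/2\le V^{\hpi_r}_{\hP,r}+\epsilon/2\le V^{\hpi_r}_{P,r}+\epsilon$.
\end{proof}

\section{Lower Bound}\label{sec:lower}

We turn to the other side of the threshold. The next statement implies the bound $m=\Omega(A^{(H-1)/\rho}/\rho)$ of~\cite[Theorem~4.1]{BLM}. Its proof uses the hidden-key instance of that paper and is independent of the previous section.

\begin{theorem}\label{thm:lower}
Let $A\ge2$ and $1\le\rho<H$. Suppose that an algorithm with $\rho$ phases and $m$ agents achieves $\mathbb P\bigl(V^\star_{P,r}-V^{\hpi_r}_{P,r}<0.1\bigr)>0.45$ for all two-state dynamics $P$ with $A$ actions and horizon $H$, and all reward functions $r$. Then
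\[
m\ge\frac{A^{\lceil(H-1)/\rho\rceil}}{10\rho}.
\]
\end{theorem}

\begin{proof}
Let $n=H-1$ and draw a key $(a^\star_0,\dots,a^\star_{n-1})$ uniformly from $\calA^n$. The states are $s^\star=s_0$ and $s^\perp$. At a timestep $h<n$, playing $a^\star_h$ in $s^\star$ keeps the agent in $s^\star$. Every other transition leads to $s^\perp$. The reward is $1$ in $s^\star$ at timestep $n$ and $0$ elsewhere, so it does not depend on the key. The optimal value is $1$, and a given policy has value above $0.9$ for at most one key.

Fix the random bits of the algorithm, including those of its agents and any tie-breaking in $\hpi_r$. The trajectory of an agent is then determined by the key and by the agent's \emph{word}, the sequence of actions it would play if it stayed in $s^\star$.

Let $d\ge0$ be an integer with $\rho d<n$. Consider a \emph{censored} run: in phase $i\in\{0,\dots,\rho-1\}$, the transition at timestep $(i+1)d$ leads to $s^\perp$ whatever the action. In this run the words of phase $i$ depend only on the first $id$ key symbols. So the probability that one of them matches the key in all $d+1$ positions $id,\dots,(i+1)d$ is at most $mA^{-(d+1)}$. If no phase has such a match, censoring changes no transition, and the real and censored runs coincide.

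The output of the censored run depends only on the first $\rho d$ key symbols. Its true value therefore exceeds $0.9$ with probability at most $A^{-(n-\rho d)}$. Averaging over the random bits, we obtain
\[
0.45<\rho m\,A^{-(d+1)}+A^{-(n-\rho d)} .
\]
Let $k=\lceil n/\rho\rceil$, so that $\rho(k-1)<n$. If $A\ge3$, take $d=k-1$. The last term is at most $1/3$, and hence $\rho mA^{-k}>0.1$. If $A=2$ and $k\ge2$, take $d=k-2$. The last term is at most $1/4$, and hence $\rho m\,2^{-(k-1)}>0.2$. If $A=2$ and $k=1$, the claim follows from $m\ge1$.
\end{proof}

\section{Discussion and Future Work}

We have shown that \alg{} can be analyzed against the true dynamics alone. The threshold $\beta$ enters in just two places. It turns the additive error $H\eta$ between square roots into the constant factor in~\eqref{eq:cover}, and it costs $S\beta$ per timestep in~\eqref{eq:trunc}. The second effect never feeds back into the first, because truncation only removes probability. This is why no auxiliary dynamics are needed.

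We have not tried to optimize the remaining powers of $S$ and $H$. The $Hm$ episodes used in Theorem~\ref{thm:main} still exceed the rates of~\cite{Menard,Li}. It would be interesting to determine the exact agent complexity of \alg{}, and to know whether those rates can be reached in $H$ phases with an equally short proof.

\appendix
\section{Auxiliary Lemma}\label{app}

\begin{lemma}[Square-root Chernoff bound, cf.~Okamoto~\cite{Okamoto}]\label{lem:binom}
If $X$ is binomial with mean $\lambda$ and $L>0$, then $\mathbb P\bigl(|\sqrt X-\sqrt\lambda|>\sqrt L\bigr)\le2e^{-L}$.
\end{lemma}

\begin{proof}
We may assume $\lambda>0$. Let $m$ be the number of trials. For $t>0$,
\[
\mathbb E\bigl[(t/\lambda)^X\bigr]=\bigl(1+(t-\lambda)/m\bigr)^m\le e^{t-\lambda}.
\]
By Markov's inequality, both $\mathbb P(X\ge t)$ for $t\ge\lambda$ and $\mathbb P(X\le t)$ for $t\le\lambda$ are at most
\[
e^{t-\lambda}(\lambda/t)^t
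=\exp\Bigl(t-\lambda+2t\log\sqrt{\lambda/t}\Bigr)
\le\exp\Bigl(-\bigl(\sqrt t-\sqrt\lambda\bigr)^2\Bigr),
\]
where we used $\log u\le u-1$. Now take $\sqrt t=\sqrt\lambda\pm\sqrt L$. If $\sqrt\lambda-\sqrt L\le0$, the lower tail event is empty.
\end{proof}

\end{document}
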